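\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{^{\intercal}}

\begin{document}
\title{Sequential Sensing of Gaussian Mixtures:\\ Oracle Performance without Knowing the Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sequential sensing of a signal drawn from an arbitrary mixture of $M$ Gaussians in $\R^n$. The benchmark is an oracle that is told the mean and covariance of the signal's own component and takes $s$ measurements. When the mixture is known but the component is not, we reach $1+\epsilon$ times the oracle's error, up to terms for noise and precision, with $s$ plus polylogarithmically many measurements. Batch designs can need order $s/\epsilon$. When the mixture is unknown as well, $(1+\epsilon)s+(nM)^{o(1)}$ measurements suffice after training on unlabeled samples. For fixed $\epsilon$, the sample size and training time are polynomial in both $n$ and $M$, with no assumption on separation, rank or conditioning, although fitting such a mixture is believed to be intractable. For statistical query learners, a polynomial number of extra measurements is unavoidable.
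\end{abstract}

\section{Introduction}

Sequential compressed sensing acquires a signal through linear measurements chosen one at a time, each in the light of the earlier outcomes. It is attractive when measurements are costly and training data are plentiful, as in imaging, where Gaussian mixture models (GMM) with nearly low-rank components are a standard prior \cite{YS}.

Earlier methods take the signal model as given, and they fall into three groups. (1) Batch designs: $O(k+\log N)$ random measurements stably embed a union of $N$ subspaces of dimension $k$ \cite{BD}, random measurements come within constant factors of the best approximation error of a Gaussian \cite{YS}, and $s+1$ of them remove the error floor of a GMM whose components have rank $s$ \cite{Renna}. (2) Adaptive designs for sparse signals, with guarantees up to constant or logarithmic factors \cite{IPW}. (3) Information guided designs for a GMM: the two-step method of \cite{Duarte}, which first classifies and then reconstructs, and Info-Greedy Sensing \cite{BPX}. The guarantee in \cite[Theorem IV.5]{BPX} is the \emph{sum} of the numbers of measurements that the components would need separately, plus a logarithmic term.

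For one Gaussian, Info-Greedy Sensing measures along the leading eigenvectors of the covariance. Song, Xie and Pokutta \cite{SXP} asked what is lost when this matrix is only estimated. They bounded the loss for very small estimation errors, counted the training samples required, and proposed to reach general signals through mixtures fitted to data. Two obstacles stand in the way. First, the sensor does not know which component produced the signal. Second, the mismatch cannot be assumed small, since statistical query and cryptographic lower bounds indicate that a mixture cannot be fitted in time polynomial in both its dimension and its number of components \cite{DKS17,CLWE}. For a component of weight $\alpha$, the closest earlier results either take time $n^{\mathrm{poly}(1/\alpha)}$ \cite{IK}, or run in polynomial time and leave a Frobenius error polynomial in $1/\alpha$ \cite{BK,DKLPP}. The latter are informative only when the dimension exceeds a power of the number of components.

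In this paper we show that neither obstacle affects the number of measurements to first order. We prove (1) that not knowing which of $N$ subspaces is closest to a signal costs only an additive polylogarithmic number of measurements; (2) that one can find, in polynomial time, a short list of subsamples whose sample covariance matrices include a nearly optimal initialization for every component of non-negligible weight; (3) that, consequently, an unknown GMM can be sensed with nearly the oracle's measurement count and error; and (4) that for statistical query learners the overhead in (3), unlike that in (1), must be polynomial. An example shows that batch methods cannot achieve (1).

We write $[n]=\{1,\ldots,n\}$. The spectral and Frobenius norms are $\|X\|$ and $\|X\|_F$. For $X\succeq0$ the eigenvalues are $\lambda_1(X)\geq\lambda_2(X)\geq\cdots$, and $\tail_s(X)=\sum_{i>s}\lambda_i(X)$. Functions of a symmetric matrix act on its eigenvalues. A flat is an affine subspace. The letter $C$ denotes absolute constants that may change from line to line. Running times count exact arithmetic operations and eigendecompositions.

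\section{Problem setup}

A scheme observes $x\in\R^n$ through
\[
y_i=a_i\T x+w_i,\qquad \|a_i\|^2\leq\beta,\qquad i=1,\ldots,K,
\]
and returns an estimate $\hat x$. The $w_i\sim\N(0,\sigma^2)$ are independent, $\sigma\geq0$ is known, and $a_i$ may depend on earlier outcomes and on internal randomness. The signal is drawn from $\sum_{c=1}^M\pi_c\N(\mu_c,\Sigma_c)$. We write $\E_c$ for expectation given that it comes from component $c$.

Consider an oracle that knows $c$, $\mu_c$ and $\Sigma_c$. After any $s$ sequential measurements its posterior covariance is positive semi-definite and differs from $\Sigma_c$ by a matrix of rank at most $s$. Hence
\[
\E_c\|\hat x-x\|^2\geq\tail_s(\Sigma_c).
\]
Without noise, Info-Greedy Sensing attains this bound. Our goal is to approach it, with about $s$ measurements, for all components at once.

Algorithm \ref{alg} is the sensing scheme, and Appendix \ref{app:proc} specifies its steps. It keeps one flat per candidate model and discards candidates using random measurements, called probes. All but polylogarithmically many probes are \emph{recycled}: each cuts one dimension from every flat, and so saves one measurement in the final step.

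\begin{algorithm}[h]
\caption{Sequential sensing from a list of subspaces}\label{alg}
\begin{algorithmic}[1]
\REQUIRE subspaces $V_1,\ldots,V_N$, accuracy $\epsilon$, integers $\ell$ and $q$
\STATE $F_j\leftarrow V_j$ for all $j$; $S\leftarrow[N]$; obtain an upper estimate $R$ of $\|x\|$
\WHILE{$S\neq\emptyset$}
\STATE start an epoch: $J\leftarrow S$, $S\leftarrow\emptyset$, $\theta\leftarrow2R^2$
\FOR{$\ell^2$ rounds, or until $J=\emptyset$}
\STATE mark one arbitrary index of $J$
\STATE design probes from $(F_j)_{j\in J}$; move the indices of large load from $J$ to $S$
\STATE enlarge all $N$ flats by $q$ dimensions, and take the probes
\STATE delete from $J$ each $j$ whose estimate of $\dist^2(x,F_j)$ exceeds $(1-3\epsilon)\theta$
\STATE cut all $N$ flats by the recycled probes; $\theta\leftarrow(1-\epsilon)\theta$
\ENDFOR
\ENDWHILE
\STATE select the marked flat of least estimated distance, and measure along a basis of it
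\RETURN the resulting point of that flat, projected onto the ball of radius $R$
\end{algorithmic}
\end{algorithm}

\section{Performance bounds}

\subsection{Unknown component}

The first theorem makes no distributional assumption on the signal.

\begin{theorem}\label{thm:sense}
Let $V_1,\ldots,V_N\subseteq\R^n$ be linear subspaces of dimension at most $k$, where $k\geq1$, and let $\epsilon,\delta\in(0,1/10)$. There is a sequential scheme, running in time polynomial in $n$, $N$, $1/\epsilon$ and $\log(1/\delta)$, that takes at most
\[
K=k+\big(\epsilon^{-1}\log(Nk/\delta)\big)^{C}
\]
measurements and satisfies, for every $x\in\R^n$,
\[
\E\|\hat x-x\|^2\leq(1+\epsilon)\min_j\dist^2(x,V_j)+(K+\epsilon n)\frac{\sigma^2}{\beta}+\delta\|x\|^2 .
\]
\end{theorem}

Taking $V_c$ to be the span of $\mu_c$ and the $s$ leading eigenvectors of $\Sigma_c$ gives the following.

\begin{corollary}\label{cor}
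For a known mixture and $s\geq1$, a scheme with $K=s+(\epsilon^{-1}\log(Ms/\delta))^C$ measurements achieves, for every $c$,
\begin{equation}\label{eq:goal}
\E_c\|\hat x-x\|^2\leq(1+\epsilon)\tail_s(\Sigma_c)+(K+\epsilon n)\frac{\sigma^2}{\beta}+\delta\,\E_c\|x\|^2 .
\end{equation}
\end{corollary}

\begin{remark}
The sum over components in \cite{BPX} is thus replaced by a maximum, with leading constant one. For a target squared error $D$, the power per measurement prescribed in \cite{SXP} is about $n\sigma^2/D$ at high signal-to-noise ratio. At this power the noise term in \eqref{eq:goal} is $(K/n+\epsilon)D$.
\end{remark}

\begin{remark}
For small $\delta$, an overhead of order $\log N$ is necessary in Theorem \ref{thm:sense}. Let $V_j=\R^{k-1}\oplus\mathrm{span}(v_j)$, where the $v_j$ form a $0.1$-net of the unit sphere in $\R^p$ with $N\leq21^p$. For $x\sim\N(0,I_{k-1+p})$ we have $\E\min_j\dist^2(x,V_j)\leq p/100$, while any $k-1+p/2$ measurements leave error at least $p/2$.
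\end{remark}

The key to the proof is a family of probe distributions that separates the candidates and yet can be recycled on \emph{every} flat of the current dimension. The distance estimates combine familiar tools: sign sketches with median amplification \cite{AMS}, and deflation before a randomized estimate of a quadratic quantity \cite{Hutch}.

\subsection{Initialization with sample covariance matrices}

Now suppose that only unlabeled training signals are available. For a subsample $T$, let $H_T=|T|^{-1}\sum_{x\in T}xx\T$.

\begin{theorem}\label{thm:learn}
Let $\alpha,\epsilon,\delta\in(0,1/10)$, and let
\[
L\geq n^C(\alpha\epsilon)^{-C/\epsilon^2}\log(1/\delta),\qquad
r=\big(\epsilon^{-1}\log(n/\alpha)\big)^{C\log\log(1/\alpha)} .
\]
There is a deterministic algorithm that takes $L$ points of $\R^n$ and returns at most $4/\alpha^2$ subsamples, in time polynomial in $L$, with the following property. Suppose the points are i.i.d.\ from $2\alpha\N(0,\Sigma)+(1-2\alpha)\mathcal D$, where $\Sigma\succeq0$ and the distribution $\mathcal D$ are arbitrary. Then, with probability at least $1-\delta$, some returned $T$ satisfies
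\begin{equation}\label{eq:pca}
\tr\big((I-P_k)\Sigma\big)\leq\frac{1+2\epsilon}{1-2\epsilon}\tail_s(\Sigma)
\qquad\text{for all } r\leq k\leq n \text{ and } s\leq(1-4\epsilon)k,
\end{equation}
where $P_k$ projects onto the $k$ leading eigenvectors of $H_T$.
\end{theorem}

The algorithm splits the sample into overlapping parts, following the multifilter of \cite{DKS18}, which was applied to covariances in \cite{DKLPP}. The factor near one comes from examining the points most correlated with a single sample. Such neighborhoods are used in subspace clustering under separation assumptions \cite{HB}. Here the neighbors need not belong to the sample's component; they only have to expose the mismatch.

Combining the two theorems gives the main result.

\begin{theorem}\label{thm:main}
Let $\alpha,\epsilon,\delta\in(0,1/10)$ and $s\geq1$. From $n^C(\alpha\epsilon)^{-C/\epsilon^2}\log(1/\delta)$ unlabeled samples of an arbitrary Gaussian mixture, and in time polynomial in this number, one can construct a sequential scheme with
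\[
K=(1+\epsilon)s+\big(\epsilon^{-1}\log(n/(\alpha\delta))\big)^{C\log\log(1/\alpha)}
\]
measurements. With probability at least $1-\delta$ over the training samples, it satisfies \eqref{eq:goal} for every component with $\pi_c\geq\alpha$.
\end{theorem}

\begin{remark}
With $\alpha=\epsilon/M$, the components left out have total weight at most $\epsilon$. For fixed $\epsilon$ and $\delta=(nM)^{-O(1)}$, the time is $(nM)^{O(1)}$ and $K=(1+\epsilon)s+(nM)^{o(1)}$. The guarantee for a Gaussian component also holds when the rest of the mixture is not Gaussian.
\end{remark}

\subsection{The cost of learning the model}

A statistical query (SQ) algorithm accesses a distribution only through expectations of functions into $[-1,1]$, each answered up to a requested tolerance.

\begin{theorem}\label{thm:sq}
Fix an even $d\geq10$, let $n$ be large, and put $m=\lfloor n^{1/d}\rfloor-1$ and $s=n-m$. Consider mixtures of at most $n$ Gaussians of rank $s$ with $\E\|x\|^2=n$. Suppose that for each of them an SQ algorithm outputs, with probability $2/3$, a noiseless scheme that takes fewer than $s+m$ measurements and has $\Pr\{\|\hat x-x\|\leq0.1\}\geq1/2$. Then the algorithm makes $2^{n^{\Omega(1)}}$ queries, or a query of tolerance at most $n^{-d/10}$.
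\end{theorem}

By Corollary \ref{cor}, these mixtures need only $s+(\log n)^{O(1)}$ measurements once they are known. Since $d$ is arbitrary, no SQ learner of polynomial complexity attains $s+n^{o(1)}$.

\section{Example}

We compare with the batch method in a case that can be computed exactly. Let $n=Ms$, $\pi_c=1/M$, $\mu_c=0$ and $\Sigma_c=I+nP_c$, where the $P_c$ project onto disjoint blocks of $s$ coordinates. Take $\sigma=0$. The oracle's error is $n-s$.

Fix $m$ linearly independent measurement vectors, let $\Pi$ project onto their common kernel, and reveal $c$ to the decoder. The posterior covariance is the inverse of $\Pi\Sigma_c^{-1}\Pi$ on that kernel. With $t=n/(n+1)$, its trace is
\[
n-m+\sum_{i=1}^s\frac{tu_{c,i}}{1-tu_{c,i}},
\]
where the $u_{c,i}$ are the eigenvalues of $P_c\Pi P_c$ on block $c$. Their average over $c$ and $i$ is $1-m/n$. By convexity, every batch design, deterministic or random, has mean squared error at least
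\[
(n-m)\Big(1+\frac{s}{m+1}\Big).
\]
If $M\geq\epsilon^{-2}$ and $m+1\leq s/(4\epsilon)$, this is at least $(1+3\epsilon)n$. Corollary \ref{cor}, with $\delta=\epsilon/(2s+2)$, gives error at most $(1+2\epsilon)(n-s)$ from $s$ plus polylogarithmically many measurements. Adaptivity therefore saves a factor of order $1/\epsilon$ for large $s$.

\section{Discussion}

A model that is too hard to fit can still be learned well enough for sensing, because mismatch confined to few directions can be removed by measuring those directions. The results are asymptotic: the exponents are large and we have not optimized them. Algorithm \ref{alg} does not maximize mutual information, and we do not know whether the exact Info-Greedy rule satisfies Corollary \ref{cor}. It also remains open to optimize the total power, and to locate the overhead of polynomial-time learning between $s^{\Omega(1)}$ and $\epsilon s$.

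\begin{thebibliography}{99}
\bibitem{YS} G.~Yu and G.~Sapiro, ``Statistical compressed sensing of Gaussian mixture models,'' arXiv:1101.5785, 2011.
\bibitem{BD} T.~Blumensath and M.~E. Davies, ``Sampling theorems for signals from the union of finite-dimensional linear subspaces,'' \emph{IEEE Trans. Inf. Theory}, 2009.
\bibitem{Renna} F.~Renna, R.~Calderbank, L.~Carin, and M.~Rodrigues, ``Reconstruction of signals drawn from a Gaussian mixture via noisy compressive measurements,'' arXiv:1307.0861, 2013.
\bibitem{IPW} P.~Indyk, E.~Price, and D.~Woodruff, ``On the power of adaptivity in sparse recovery,'' arXiv:1110.3850, 2011.
\bibitem{Duarte} J.~Duarte-Carvajalino, G.~Yu, L.~Carin, and G.~Sapiro, ``Task-driven adaptive statistical compressive sensing of Gaussian mixture models,'' \emph{IEEE Trans. Signal Process.}, 2013.
\bibitem{BPX} G.~Braun, S.~Pokutta, and Y.~Xie, ``Info-Greedy sequential adaptive compressed sensing,'' arXiv:1407.0731, 2014.
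\bibitem{SXP} R.~Song, Y.~Xie, and S.~Pokutta, ``Sequential sensing with model mismatch,'' arXiv:1501.06241, 2015.
\bibitem{DKS17} I.~Diakonikolas, D.~Kane, and A.~Stewart, ``Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures,'' \emph{FOCS}, 2017.
\bibitem{CLWE} J.~Bruna, O.~Regev, M.~J. Song, and Y.~Tang, ``Continuous LWE,'' \emph{STOC}, 2021.
\bibitem{IK} M.~Ivkov and P.~Kothari, ``List-decodable covariance estimation,'' \emph{STOC}, 2022.
\bibitem{BK} A.~Bakshi and P.~Kothari, ``List-decodable subspace recovery: Dimension independent error in polynomial time,'' \emph{SODA}, 2021.
\bibitem{DKLPP} I.~Diakonikolas, D.~Kane, J.~Lee, A.~Pensia, and T.~Pittas, ``A spectral algorithm for list-decodable covariance estimation in relative Frobenius norm,'' arXiv:2305.00966, 2023.
\bibitem{AMS} N.~Alon, Y.~Matias, and M.~Szegedy, ``The space complexity of approximating the frequency moments,'' \emph{STOC}, 1996.
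\bibitem{Hutch} R.~Meyer, C.~Musco, C.~Musco, and D.~Woodruff, ``Hutch++: Optimal stochastic trace estimation,'' \emph{SOSA}, 2021.
\bibitem{DKS18} I.~Diakonikolas, D.~Kane, and A.~Stewart, ``List-decodable robust mean estimation and learning mixtures of spherical Gaussians,'' \emph{STOC}, 2018.
\bibitem{HB} R.~Heckel and H.~B\"olcskei, ``Robust subspace clustering via thresholding,'' \emph{IEEE Trans. Inf. Theory}, 2015.
\bibitem{LM} B.~Laurent and P.~Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Ann. Statist.}, 2000.
\bibitem{V} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{DKRS} I.~Diakonikolas, D.~Kane, L.~Ren, and Y.~Sun, ``SQ lower bounds for non-Gaussian component analysis with weaker assumptions,'' arXiv:2403.04744, 2024.
\bibitem{BT} C.~Bayer and J.~Teichmann, ``The proof of Tchakaloff's theorem,'' \emph{Proc. Amer. Math. Soc.}, 2006.
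\end{thebibliography}

\appendices

\section{Probing and sample splitting}\label{app:proc}

Symbols introduced for one procedure are local to it and its analysis.

\subsection{Probing}

Set $\ell=\lceil C_0\epsilon^{-1}\log(Nk/\delta)\rceil$ for a large absolute constant $C_0$, and
\[
\xi=2^{-\ell},\qquad b=\ell^8,\qquad q=\ell^{28},\qquad \nu^2=n\sigma^2/\beta .
\]
If $k+q\ell^3\geq n$, measure every coordinate; this satisfies Theorem \ref{thm:sense}. Otherwise pad the subspaces to dimension exactly $k$. All flats will always have a common dimension. Let $P_j$ project onto the direction space of $F_j$, let $P_j^\perp=I-P_j$, let $z_j$ be any point of $F_j$, and write $d_j=\dist(x,F_j)$.

A \emph{probe of shape} $B$, where $0\preceq B\preceq I$, draws a uniform $g\in\{\pm1\}^n$, sets $a=B^{1/2}g$, and measures with $\sqrt{\beta/n}\,a$. After rescaling, its outcome is $y=a\T x+\omega$ with $\omega\sim\N(0,\nu^2)$. For a known center $z$, put $\tilde y=y-a\T z$, $v=B^{1/2}(x-z)$ and $E=\|v\|^2+\nu^2$. Expanding moments, and using Hoeffding's bound for the last claim, gives
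\begin{equation}\label{eq:probe}
\E\tilde y^2=E,\quad \E\tilde y^4\leq3E^2,\quad \E\tilde yg=v,\quad \Cov(\tilde yg)\preceq2EI,\quad \Pr\{\tilde y^2>\ell E\}\leq2e^{-\ell/2}.
\end{equation}
The estimate $R$ is $2\max|y|$ over $\ell$ probes of shape $I$.

\emph{Design of a round.} Let $k'$ be the current dimension and $A=|J|^{-1}\sum_{j\in J}P_j^\perp$. Let $\bar z$ minimize
\[
\phi(z)=|J|^{-1}\sum_{j\in J}\dist^2(z,F_j)+\xi\|z\|^2 .
\]
For $0\leq h<\ell$, let $\Pi_h$ be the spectral projector of $A$ for $(2^{-h-1},2^{-h}]$, and let $\Pi_\ell$ be the one for $[0,\xi]$. For $0\leq h\leq\ell$ define
\[
B_h=\min\{I,2^h(A+\xi I)\},\qquad
t_h=\text{sum of the $k'$ smallest eigenvalues of }B_h,\qquad
m_h=\lfloor t_h/b\rfloor+q .
\]
Then $B_h\succeq\Pi_h/2$ and $t_0\leq\cdots\leq t_\ell\leq k'$. Put
\[
W_0=\Pi_0/m_0,\qquad W_1=\sum_{h=1}^{\ell}2^h\Pi_h/m_h,\qquad W=W_0+W_1 .
\]
The \emph{load} of $j$ is $\tr(P_jW_0)+\tr(P_j^\perp W_1)$. It is \emph{large} if it exceeds $\ell^{12}$. Each flat is then enlarged by $q$ leading eigenvectors of $P_j^\perp W_1P_j^\perp$, taken within the range of $P_j^\perp$.

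\emph{Estimates.} All probes of the round are centered at $\bar z$. A \emph{sketch} uses $m_h$ probes of shape $B_h$ for every $h$, and equals
\[
\zeta=\sum_{h=0}^{\ell}\frac1{m_h}\sum_{i=1}^{m_h}\tilde y_{h,i}\,\Pi_hB_h^{-1/2}g_{h,i}.
\]
A \emph{trial} consists of two independent sketches $\zeta,\zeta'$ and the average $\hat p$ of $\tilde y^2-\nu^2$ over $q$ probes of shape $\Pi_0$. For each enlarged flat it yields
\[
X_j=(\bar z+\zeta-z_j)\T P_j^\perp(\bar z+\zeta'-z_j)-\zeta\T\Pi_0\zeta'+\hat p .
\]
The estimate of $d_j^2$ is the median of $X_j$ over $\ell$ independent trials.

\emph{Recycling.} Of the $2\ell m_h$ sketch probes of level $h$, a set of $2\ell\lfloor t_h/b\rfloor$, fixed in advance, is recycled. In order of increasing $h$, each of these replaces every $F_j$ by $F_j\cap\{z:a\T z=y\}$. If $P_ja=0$ ever occurs, the scheme stops and returns $0$.

\emph{Final step.} For each marked flat, estimate $d_j^2+\nu^2$ by the median of $\ell$ averages, each of $\ell^2$ values $\tilde y^2$ with shape $P_j^\perp$ and center $z_j$. Select the flat with the least estimate. Measure an orthonormal basis of its direction space at power $\beta$, and take the point of the flat consistent with the outcomes.

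\subsection{Sample splitting}

Let $\bar\Phi$ be the standard normal upper tail. Set $\gamma=\epsilon^2/10$, and define $u>0$ by $e^{-\gamma u^2/2}=\alpha\gamma/1000$. For a small absolute constant $c_0$, put
\begin{gather*}
\rho=\alpha\bar\Phi(u)/500,\qquad \eta=(c_0\alpha\gamma\rho/n)^2,\qquad \tau=\eta^2,\qquad \ell=\lceil\log(2/\tau)\rceil,\qquad \Gamma=1800n\ell/\alpha,\\
\kappa=10^6\ell^3,\qquad j_0=\lceil\log_2\log_2(1000/\alpha)\rceil,\qquad \Lambda_0=2\kappa^{j_0},\qquad \Lambda=300\ell^2\Lambda_0 .
\end{gather*}
Then $\rho\geq(\alpha\epsilon)^{C/\epsilon^2}$, and $\Lambda^4/\gamma^2\leq r$ for the $r$ of Theorem \ref{thm:learn}. Since $\eta\ell=O(\sqrt\eta)$, a small enough $c_0$ ensures
\begin{equation}\label{eq:par}
2\eta\Gamma\leq\rho,\qquad 2\tau\leq\gamma\rho,\qquad \eta\ell\leq\alpha/1000,\qquad \max\{j_0,\log_2(4/\alpha)\}\leq\ell .
\end{equation}
For $X\succeq0$ write $\|Q\|_X=\|X^{1/2}QX^{1/2}\|_F$.

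The algorithm builds a tree of subsamples rooted at the whole sample, discarding nodes with fewer than $\alpha L/2$ points. Fix a node $T$ and let $H=H_T$.

A \emph{ladder} is a function $f$ with thresholds $t_0\leq\cdots\leq t_\ell$ such that the fractions $p_j=|\{x\in T:f(x)>t_j\}|/|T|$ satisfy $p_0\leq1/2$. It \emph{splits} $T$ if $p_{j+1}\geq\max\{p_j^2,\eta\}$ for some $j<\ell$. In that case the lower child is $T\cap\{f\leq t_{j+1}\}$ and the upper child is $T\cap\{f>t_j\}$. If it does not split $T$, induction gives
\begin{equation}\label{eq:ladder}
p_j\leq\max\{2^{-2^j},\eta\},\qquad 0\leq j\leq\ell .
\end{equation}

For $Q\succeq0$, the \emph{scale ladder} has $f(x)=x\T Qx$ and $t_j=2\kappa^j\tr(QH)$. The two \emph{location ladders} have $f(x)=\pm(x\T Qx-a_Q)$ and $t_j=jw_Q$. Here $a_Q$ is a median of $x\T Qx$ on $T$, and $w_Q=80\ell\Lambda_0\|Q\|_H$. To \emph{examine} $Q$, first try the scale ladders of $QHQ$ and of $Qzz\T Q$ for every $z$ in the whole sample. If none splits $T$, try the location ladders of $Q$.

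The node is processed as follows.
\begin{enumerate}
\item If some $x\in T$ violates $xx\T\preceq\Gamma H$, the only child is $T$ with $x$ removed.
\item Otherwise, for each $k$ with $\lambda_k(H)>0$, let $A=\min\{I,\lambda_k(H)H^{-1}\}$, equal to $I$ on $\ker H$. Examine $A$ and $AHA$. For each nonempty set $U=\{x\in T:x\T Az>t\}$, with $z$ in the sample and $t\in\R$, examine $AH_UA$ and $vv\T$, where $v$ maximizes $v\T H_Uv$ subject to $v\T Hv=1$. The first split found gives the children.
\item If no split is found, return $T$.
\end{enumerate}
There are at most $L^2$ sets $U$ for each $k$, so a node takes polynomial time.

\section{Backgrounds}

\begin{lemma}\label{lem:gauss}
Let $x\sim\N(0,\Sigma)$, $Q\succeq0$, $f=x\T Qx$ and $\mu=\tr(Q\Sigma)$. Then
(i) $\Pr\{|f-\mu|>4t\|Q\|_\Sigma\}\leq2e^{-t}$ for $t\geq1$;
(ii) $\Pr\{f\leq t\mu\}\leq\sqrt{et}$ for $t,\mu>0$;
(iii) $\Pr\{f\geq\mu\}\geq1/60$.
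\end{lemma}
\begin{proof}
Part (i) follows from \cite[Lemma 1]{LM}. For (ii), apply Markov's inequality to $\E e^{-\lambda f}\leq(1+2\lambda\mu)^{-1/2}$ with $\lambda=1/(2t\mu)$. For (iii), assume $Y=f-\mu$ is not identically zero. It has $\E Y^4\leq15(\E Y^2)^2$, so H\"older's inequality gives $(\E Y^2/15)^{1/2}\leq\E|Y|=2\E Y_+\leq2(\E Y^2\Pr\{Y>0\})^{1/2}$.
\end{proof}

\begin{lemma}[Hanson--Wright and VC inequalities, see \cite{V}]\label{lem:std}
(i) If $0\preceq Q\preceq I$ and $g$ is uniform on $\{\pm1\}^n$, then $\Pr\{g\T Qg\leq\tr Q/2\}\leq2e^{-\tr Q/C}$.
(ii) For $m$ i.i.d.\ points of $\R^n$, with probability at least $1-\delta$, the empirical and true probabilities of all sets $\{p>0\}$, with $p$ a polynomial of degree at most two, differ by at most $C((n^2+\log(1/\delta))/m)^{1/2}$.
\end{lemma}

\begin{lemma}[\cite{DKRS}, main theorem with $\lambda=1/5$ and $c=1/20$]\label{lem:sq}
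Fix an even $d$, let $n$ be large and $m\leq n^{1/10}$. Let $\mathcal A$ be a distribution on $\R^m$ with the moments of $\N(0,I_m)$ up to degree $d$. Place $\mathcal A$ on a uniformly random $m$-dimensional subspace, with an independent standard Gaussian on its complement. An SQ algorithm that distinguishes this distribution from $\N(0,I_n)$ with probability $2/3$ needs $2^{n^{\Omega(1)}}$ queries or a query of tolerance at most $n^{-d/10}$.
\end{lemma}

\section{Proofs}

\subsection{Sensing}

\begin{lemma}\label{lem:load}
In each round, at most $|J|/(2\ell^2)$ indices of $J$ have large load.
\end{lemma}
\begin{proof}
Let $\gamma_1\leq\cdots\leq\gamma_n$ be the eigenvalues of $A$. Since $\tr(I-A)=k'$ and $A\preceq B_0$,
\[
\sum_{i>k'}(1-\gamma_i)=\sum_{i\leq k'}\gamma_i\leq t_0 .
\]
On the range of $\Pi_0$ we have $1-\gamma_i\leq\gamma_i$, so $\tr((I-A)\Pi_0)\leq2t_0$. For $h\geq1$, an eigenvector in the range of $\Pi_h$ contributes at least $1/2$ to $t_h$ if $i\leq k'$, and at least $1/2$ to the first sum if $i>k'$. Thus
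\[
2^h\tr(A\Pi_h)\leq\operatorname{rank}\Pi_h\leq2t_h+2t_0\leq4t_h .
\]
As $m_h\geq t_h/b$, the average load is at most $4b(\ell+1)\leq8\ell^9$. Markov's inequality finishes the proof, since $\ell\geq16$.
\end{proof}

\begin{lemma}\label{lem:est}
Suppose that at the start of a round $d_j^2\leq\theta$ for all $j\in J$, and that $\theta\geq\xi\|x\|^2+\epsilon\nu^2$. If $j\in J$ does not have large load, then the estimate for its enlarged flat is within $\epsilon\theta$ of $d_j^2$, except with conditional probability $e^{-\ell/C}$.
\end{lemma}
\begin{proof}
Let $u=x-\bar z$ and $D=3\theta/\epsilon$. Since $\bar z$ minimizes the nonnegative quadratic $\phi$,
\[
u\T(A+\xi I)u+\nu^2\leq\phi(x)+\nu^2\leq D .
\]
Hence $u\T B_hu+\nu^2\leq2^hD$ and $u\T\Pi_0u+\nu^2\leq2D$. By \eqref{eq:probe}, the errors $e=\zeta-u$ and $e'=\zeta'-u$ are independent and centered, with covariance at most $4DW$. Also $\hat p$ has mean $u\T\Pi_0u$ and variance at most $12D^2/q$.

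Write $P$ and $P^\perp$ for the projectors of the enlarged flat. Then
\[
X_j-d_j^2=(\hat p-u\T\Pi_0u)+(e+e')\T\big[P^\perp(x-z_j)-\Pi_0u\big]+e\T(P^\perp-\Pi_0)e' .
\]
Let $Z=\ell^{12}$. The load bound and the choice of enlargement give
\[
\tr(P^\perp W_1)\leq Z,\qquad \|P^\perp W_1P^\perp\|\leq Z/q,\qquad \tr(PW_0)\leq Z+1,\qquad \|W_0\|\leq1/q .
\]
So the second term has variance at most
\[
16D\big(\|P^\perp WP^\perp\|\,d_j^2+u\T W_0u\big)\leq CZD^2/q .
\]
The third has variance at most $16D^2\|W^{1/2}(P^\perp-\Pi_0)W^{1/2}\|_F^2$. Splitting into blocks along $\Pi_0$ and $I-\Pi_0$, this squared norm equals
\[
\|W_0^{1/2}PW_0^{1/2}\|_F^2+2\|W_0^{1/2}P^\perp W_1^{1/2}\|_F^2+\|P^\perp W_1P^\perp\|_F^2
\leq\frac{Z+1}{q}+\frac{2Z}{q}+\frac{Z^2}{q}.
\]
Therefore $\E(X_j-d_j^2)^2\leq CD^2\ell^{-4}\leq\epsilon^2\theta^2/4$ when $C_0$ is large. Each trial is accurate with probability at least $3/4$, and Hoeffding's inequality gives the claim for the median.
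\end{proof}

\begin{lemma}\label{lem:rec}
Fix a flat and a recycled probe of level $h$. Except with probability $4e^{-\ell/C}$, the probe lowers the dimension of the flat by one and multiplies $d_j^2+\nu^2$ by at most $1+4\ell/t_h$.
\end{lemma}
\begin{proof}
The probe exists only if $t_h\geq b$. Because levels are recycled in increasing order, at most $2\ell(\ell+1)t_h/b\leq t_h/2$ cuts precede it in this round. So the flat has dimension at least $k'-t_h/2$. Ky Fan's minimum principle and $B_h\preceq I$ give $\tr(P_jB_h)\geq t_h/2$, whatever the flat is. Given the design, the probe is independent of the flat, and Lemma \ref{lem:std}(i) gives $\|P_ja\|^2\geq t_h/4$ except with probability $2e^{-\ell/C}$.

Let $p$ be the point of the flat nearest to $x$. By Pythagoras, the cut increases $d_j^2$ by exactly $(y-a\T p)^2/\|P_ja\|^2$. By \eqref{eq:probe} with $z=p$, the numerator is at most $\ell(d_j^2+\nu^2)$ except with probability $2e^{-\ell/2}$.
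\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sense}]
\emph{Count.} By Lemma \ref{lem:load}, an epoch postpones at most half of its indices. There are thus at most $\ell$ epochs and $\ell^3$ rounds. Each recycled probe lowers the common dimension by one, so the recycled probes and the final basis measurements together number at most $k+q\ell^3$. The other probes number $O(q\ell^5)$. Hence $K=k+O(\ell^{33})$ suffices.

\emph{The good event.} Let $E_0=\|x\|^2+\nu^2$; the case $E_0=0$ is trivial. By \eqref{eq:probe} and the Paley--Zygmund inequality, a probe of shape $I$ has $y^2\geq E_0/4$ with probability at least $3/16$. Also $\E R^4\leq48\ell E_0^2$. Thus $E_0\leq R^2\leq2^\ell E_0$ except with probability $e^{-\ell/C}$. By Chebyshev's and Hoeffding's inequalities, each estimate in the final step has relative error at most $\epsilon$, except with probability $e^{-\ell/C}$.

Let $\mathcal G$ be the event that these bounds hold, together with the conclusions of Lemmas \ref{lem:est} and \ref{lem:rec} whenever they apply. There are $O(NK)$ exceptional events, so $\Pr(\mathcal G^c)\leq e^{-\ell/C}$ for large $C_0$. On $\mathcal G$, enlargements do not increase distances, and over any interval of time
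\begin{equation}\label{eq:growth}
d_j^2+\nu^2\ \text{ grows by a factor at most }\ \exp\big(\ell^3(\ell+1)\,8\ell^2/b\big)\leq1+\epsilon^2/2 .
\end{equation}

\emph{A good flat is marked.} Work on $\mathcal G$. Let $j^*$ attain $d_*=\min_j\dist(x,V_j)$, and put
\[
\Delta=(1+\epsilon)d_*^2+\epsilon\nu^2+\xi\|x\|^2 .
\]
By \eqref{eq:growth}, $d_{j^*}^2\leq\Delta$ at all times. Consider the last epoch that starts with $j^*\in J$; it does not postpone $j^*$. It starts with $d_j^2\leq2E_0\leq\theta$ for all $j$.

Suppose a round of this epoch starts with $j^*\in J$, with $d_j^2\leq\theta$ on $J$, and with $\theta\geq\Delta/(1-4\epsilon)$. Lemma \ref{lem:est} applies. The estimate for $j^*$ is at most $(1-3\epsilon)\theta$, so $j^*$ survives. Every survivor has $d_j^2\leq(1-2\epsilon)\theta$ before the cuts. After them, since $\epsilon\nu^2\leq\theta$,
\[
d_j^2\leq(1-2\epsilon)\theta+\tfrac12\epsilon^2(\theta+\nu^2)\leq(1-\epsilon)\theta .
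\]
Thus the first two conditions carry over to the next round. In round $\ell^2$ the threshold is $2R^2(1-\epsilon)^{\ell^2-1}\leq\xi E_0\leq\Delta$. So there is a first round with $\theta<\Delta/(1-4\epsilon)$, and the index marked in it has $d_j^2<\Delta/(1-4\epsilon)$.

\emph{Error.} By \eqref{eq:growth} and the accuracy of the final estimates, the selected flat has
\[
d_j^2\leq(1+C\epsilon)d_*^2+C\epsilon\nu^2+C\xi\|x\|^2 .
\]
The final measurements add an orthogonal error of expected squared norm at most $K\sigma^2/\beta$, and their noise is independent of $\mathcal G$. Projection onto a ball containing $x$ does not increase the error. Off $\mathcal G$ we have $\|\hat x-x\|\leq R+\|x\|$, which by Cauchy--Schwarz contributes at most $C\sqrt\ell\,e^{-\ell/C}E_0$ to the expectation. For large $C_0$ this is at most $\epsilon\delta E_0$, and $C\xi\leq\delta/2$. Running the scheme with $\epsilon/C$ in place of $\epsilon$ proves the theorem.
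\end{proof}

\subsection{Learning}

Call a subsample $G$ \emph{regular} if three conditions hold: $|G|\geq\alpha L$; every $x\in G$ has $xx\T\preceq9n\ell\,\Sigma$; and for every polynomial $p$ of degree at most two, the fraction of $G$ in $\{p>0\}$ is within $\tau$ of the probability of this set under $\N(0,\Sigma)$.

A regular $G$ exists with probability at least $1-\delta$. Indeed, $L\geq C(n^2+\log(1/\delta))/(\alpha\tau^2)$. So with that probability at least $3\alpha L/2$ points come from $\N(0,\Sigma)$, and Lemma \ref{lem:std}(ii) holds for them with error $\tau/4$. Discard those with $x\T\Sigma^+x>9n\ell$, where $\Sigma^+$ is the pseudoinverse. By Lemma \ref{lem:gauss}(i) with $t=2\ell$, these form a fraction at most $\tau/2$, and the remaining points are regular.

Fix a regular $G$; the rest of the argument is deterministic. Say that $T$ \emph{holds} $G$ if $|T\cap G|\geq0.99|G|$. Lemma \ref{lem:gauss}(iii) then shows that, for every $Q\succeq0$,
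\begin{equation}\label{eq:many}
|\{x\in T:x\T Qx\geq\tr(Q\Sigma)\}|\geq(1/60-\tau-0.01)|G|\geq\alpha L/200 .
\end{equation}
Taking $Q$ of rank one gives $\Sigma\preceq(200/\alpha)H_T$. In particular, step 1 removes no point of $G$ from such a node.

\begin{lemma}\label{lem:width}
Suppose $T$ holds $G$ and none of the scale ladders tried in examining $Q$ splits $T$. Then all but $3\tau|G|$ points of $G$ satisfy $|x\T Qx-\tr(Q\Sigma)|\leq w_Q/2$.
\end{lemma}
\begin{proof}
If the scale ladder of a matrix $Q'$ does not split $T$, then $p_{j_0}\leq\alpha/1000$ by \eqref{eq:ladder}. Comparing with \eqref{eq:many} gives $\tr(Q'\Sigma)\leq\Lambda_0\tr(Q'H)$.

By Lemma \ref{lem:gauss}(iii), Markov's inequality and regularity, some $z\in G$ has both $z\T Q\Sigma Qz\geq\|Q\|_\Sigma^2$ and $z\T QHQz\leq100\tr(QHQ\Sigma)$. Taking $Q'=Qzz\T Q$ and then $Q'=QHQ$,
\[
\|Q\|_\Sigma^2\leq\Lambda_0\,z\T QHQz\leq100\Lambda_0\tr(QHQ\Sigma)\leq100\Lambda_0^2\|Q\|_H^2 .
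\]
Now apply Lemma \ref{lem:gauss}(i) with $t=\ell$, and regularity to each of the two tails.
\end{proof}

\begin{lemma}\label{lem:tree}
The tree has $O(L/\alpha^2)$ nodes, at most $4/\alpha^2$ subsamples are returned, and one of them holds $G$.
\end{lemma}
\begin{proof}
In a split, $(1-p_{j+1})^2+p_j^2\leq1$. So the squared sizes of the children of any node sum to at most its squared size. Every antichain of retained nodes therefore has at most $4/\alpha^2$ members, and the depth is at most $L$.

We follow a path from the root. In a location split, the interval of length $w_Q$ given by Lemma \ref{lem:width} lies in one of the two overlapping half-lines. The corresponding child loses at most $3\tau|G|$ points of $G$.

In a scale split with matrix $Q'$, let $\mu=\tr(Q'\Sigma)$, and note that $\|Q'\|_\Sigma\leq\mu$. If $\mu\leq t_{j+1}/(5\ell)$, take the lower child, which loses at most $2\tau|G|$ points by Lemma \ref{lem:gauss}(i). Otherwise take the upper child. By Lemma \ref{lem:gauss}(ii), it loses a fraction at most $\sqrt{5e\ell/\kappa}+\tau\leq0.004/\ell+\tau$ of $G$.

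Every split shrinks the node by a factor $1-\eta$ or better, and an upper child has at most half the size of its parent. A node that holds $G$ has at least $\alpha L/2$ points. So, up to and including the first step that would fail to hold $G$, the path has at most $\ell/\eta$ splits and at most $\ell$ upper children. The fraction of $G$ lost is then at most $3\eta\ell+0.004<0.01$. Hence there is no such step, and the path ends at a returned node that holds $G$.
\end{proof}

From now on $T$ is a returned node that holds $G$, and $H=H_T$.

\begin{lemma}\label{lem:cert}
For every matrix $Q$ examined at $T$ and every $U\subseteq T$ with $|U|\geq\rho L$,
\[
|\tr Q(\Sigma-H)|\leq\Lambda\|Q\|_H,\qquad |\tr Q(H_U-H)|\leq\Lambda\|Q\|_H .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:ladder}, all but $2\eta L$ points of $T$ have $|x\T Qx-a_Q|\leq\ell w_Q$. Since step 1 does not apply, $x\T Qx\in[0,\Gamma\|Q\|_H]$ throughout $T$. Averaging over $U$ and using \eqref{eq:par},
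\[
|\tr(QH_U)-a_Q|\leq\ell w_Q+(2\eta\Gamma/\rho)\|Q\|_H\leq\ell w_Q+\|Q\|_H .
\]
This includes $U=T$. As $(0.99-3\tau)\alpha>2\eta$, some point of $T\cap G$ satisfies both $|x\T Qx-a_Q|\leq\ell w_Q$ and the bound of Lemma \ref{lem:width}. Thus $|\tr(Q\Sigma)-a_Q|\leq(\ell+1/2)w_Q$. Both claims follow from the triangle inequality.
\end{proof}

\begin{lemma}\label{lem:nbr}
For every symmetric $A$ with $V=\tr(A\Sigma A\Sigma)>0$, there is a $z\in G$ such that $U=\{x\in T:x\T Az>u\sqrt V\}$ has $|U|\geq\rho L$ and $\tr(AH_UA\Sigma)\geq(1-\gamma)^2V$.
\end{lemma}
\begin{proof}
Let $\psi(x)=x\T A\Sigma Ax$. For fixed $x$ and $z\sim\N(0,\Sigma)$ we have $x\T Az\sim\N(0,\psi(x))$. Draw $z$ uniformly from $G$. By regularity, a point with $\psi\geq V$ lies in $U$ with probability at least $\bar\Phi(u)-\tau$. By \eqref{eq:many} there are at least $\alpha L/200$ such points in $T$.

Let $B=\{x\in T:\psi(x)<(1-\gamma)V\}$. Since $e^{t^2/2}\bar\Phi(t)$ decreases in $t$, a point of $B$ lies in $U$ with probability at most
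\[
\bar\Phi(u/\sqrt{1-\gamma})+\tau\leq e^{-\gamma u^2/2}\bar\Phi(u)+\tau=\frac{\alpha\gamma}{1000}\bar\Phi(u)+\tau .
\]
Consequently
\[
\E\big[|U|-\gamma^{-1}|U\cap B|\big]\geq\alpha L\bar\Phi(u)\Big(\frac1{200}-\frac1{1000}\Big)-\frac{2\tau L}{\gamma}\geq\rho L .
\]
For some $z$, therefore, $|U|\geq\rho L$ and $|U\cap B|\leq\gamma|U|$. The average of $\psi$ over this $U$ is at least $(1-\gamma)^2V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
Lemma \ref{lem:tree} gives the list size and running time. Fix $k\geq r$ and let $\theta=\lambda_k(H)$. If $\theta=0$, then $\Sigma\preceq(200/\alpha)H$ makes the left side of \eqref{eq:pca} zero. Otherwise take $A$ as in step 2, and put
\[
\tilde H=AH=\min\{H,\theta I\},\qquad S=A^{1/2}\Sigma A^{1/2},\qquad F=\|\tilde H\|_F\geq\theta\sqrt k .
\]

\emph{$S$ is close to $\tilde H$.} We have $\|A\|_H=F$ and $\|AHA\|_H=\|\tilde H^2\|_F\leq\theta F$. Lemma \ref{lem:cert} for these two matrices gives
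\begin{equation}\label{eq:first}
|\tr(S-\tilde H)|\leq\Lambda F,\qquad \tr(S\tilde H)\geq F^2-\Lambda\theta F .
\end{equation}
If $S\neq0$, take $U$ from Lemma \ref{lem:nbr}, where $V=\|S\|_F^2$. This set is among those used in step 2. Lemma \ref{lem:cert} for $vv\T$ gives $H_U\preceq2\Lambda H$, and hence $\|AH_UA\|_H\leq2\Lambda\theta F$. Applying Lemma \ref{lem:cert} to $AH_UA$ and then to $AHA$,
\[
(1-\gamma)^2\|S\|_F^2\leq\tr(AH_UA\Sigma)\leq\tr(AH_UAH)+2\Lambda^2\theta F\leq F^2+3\Lambda^2\theta F .
\]
The resulting bound is trivial if $S=0$. Combine it with \eqref{eq:first} and $\sqrt k\geq\Lambda^2/\gamma$:
\[
\|S-\tilde H\|_F^2\leq\|S\|_F^2-F^2+2\Lambda\theta F\leq3\gamma F^2+6\Lambda^2\theta F\leq9\gamma F^2\leq\epsilon^2F^2 .
\]

\emph{Comparison of tails.} Let $t=\tail_k(H)$ and $D=\tr\tilde H=k\theta+t$. Then $F^2\leq\theta D\leq D^2/k$. For every orthogonal projector $P$ of rank at most $k$,
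\[
|\tr(I-P)(S-\tilde H)|\leq\Lambda F+\sqrt k\,\epsilon F\leq2\epsilon D .
\]
Since $A$ is the identity on the range of $I-P_k$,
\[
\tr(I-P_k)\Sigma=\tr(I-P_k)S\leq t+2\epsilon D=2\epsilon k\theta+(1+2\epsilon)t .
\]
The matrix $S$ has the same spectrum as $\Sigma^{1/2}A\Sigma^{1/2}\preceq\Sigma$. Taking $P$ to project onto the $s$ leading eigenvectors of $S$, and using $k-s\geq4\epsilon k$,
\[
\tail_s(\Sigma)\geq\tail_s(S)\geq(k-s)\theta+t-2\epsilon D\geq2\epsilon k\theta+(1-2\epsilon)t .
\]
The last two displays give \eqref{eq:pca}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\epsilon'=\epsilon/C$. Pair up training samples and form $(x-x')/\sqrt2$. The law of these differences contains $\N(0,\Sigma_c)$ with weight at least $\pi_c^2$. Apply Theorem \ref{thm:learn} with parameters $\alpha^2/2$, $\epsilon'$ and $\alpha\delta/2$, and take $k=\lceil s/(1-4\epsilon')+r\rceil$. If $k\geq n$, measure every coordinate. Otherwise, with probability at least $1-\delta/2$, each of the at most $1/\alpha$ components with $\pi_c\geq\alpha$ has a listed projector $P$ of rank $k$ with
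\[
\tr((I-P)\Sigma_c)\leq(1+5\epsilon')\tail_s(\Sigma_c).
\]

To handle the means, let $p=\lceil2/\epsilon'\rceil$ and draw $\lceil2\alpha^{-p}\log(2/(\alpha\delta))\rceil$ fresh groups of $p$ samples. By Markov's inequality, with probability at least $\alpha^p/2$ a group comes entirely from component $c$ and its average $\bar x$ satisfies $\|(I-P)(\bar x-\mu_c)\|^2\leq\epsilon'\tr((I-P)\Sigma_c)$. So, except with probability $\delta/2$, each of these components has such a group. The subspace $V=\operatorname{range}(P)+\operatorname{span}(\bar x)$ then satisfies
\[
\E_c\dist^2(x,V)\leq\E_c\|(I-P)(x-\bar x)\|^2\leq(1+\epsilon')\tr((I-P)\Sigma_c).
\]
Apply Theorem \ref{thm:sense}, with accuracy $\epsilon'$, to the subspaces formed from all listed projectors and all groups. They have dimension at most $k+1$. Their number $N$ is polynomial in the sample size, and $\log N=O(\epsilon^{-1}\log(1/(\alpha\delta)))$. Averaging its bound over $x\sim\N(\mu_c,\Sigma_c)$ gives \eqref{eq:goal}.
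\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sq}]
By Tchakaloff's theorem \cite{BT}, some distribution $\mathcal A$ on at most $\binom{m+d}{d}\leq(m+1)^d\leq n$ points has the moments of $\N(0,I_m)$ up to degree $d$. The distribution in Lemma \ref{lem:sq} is then a mixture of at most $n$ Gaussians of rank $s$, with $\E\|x\|^2=n$.

Run the learner and restrict its scheme to $n-1$ measurements. Make one more query, of tolerance $0.1$, for the probability that $\|\hat x-x\|\leq0.1$. When the learner succeeds on the mixture, this probability is at least $1/2$. Under $\N(0,I_n)$ the posterior is a standard Gaussian on a flat of dimension at least one, so the probability is below $0.08$ for every scheme. The two cases are thus distinguished, and Lemma \ref{lem:sq} applies.
\end{proof}

\end{document}
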